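\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Optimal orders of convergence for monotone generalized equations at the boundary of Kantorovich's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the generalized equation $F(x)+T(x)\ni0$ in a Hilbert space, with $T$ maximal monotone, under Kantorovich's majorant condition. When the majorant function has a double root, Newton's method is only guaranteed to converge linearly. We determine how far this can be improved by deterministic methods that are given the target accuracy $\eps$ and access $T$ by solving strongly monotone linearized inclusions. In infinite dimension, for power series majorants with nonnegative nonlinear coefficients, the worst case requires exactly $\frac32\log_2\log_2(1/\eps)+O(1)$ such inclusions. This covers the Lipschitz and Smale conditions, and the optimal order of convergence is then $\sqrt[3]{4}=1.587\ldots$. On the real line the optimal order is $2^{\log_{10}5}=1.623\ldots$ for every majorant with a double root. In every space and for every such majorant it lies between these two numbers, so quadratic convergence cannot be guaranteed. Our bounds remain sharp, up to an additive constant, as the two roots of the majorant approach each other.
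\end{abstract}

\section{Introduction}\label{sec:int}
This paper asks how fast one can solve the generalized equation
\begin{equation}\label{eq:ge}
F(x)+T(x)\ni0
\end{equation}
when all that is known is that it satisfies the hypotheses of Kantorovich's theorem. Here $H$ is a real Hilbert space, $F$ is a continuously differentiable map from an open subset of $H$ into $H$, and $T:H\rightrightarrows H$ is maximal monotone. Variational inequalities, complementarity problems and composite minimization problems have this form. Newton's method for \eqref{eq:ge} solves one linearized inclusion at each step:
\begin{equation}\label{eq:newton}
F(x_k)+F'(x_k)(x_{k+1}-x_k)+T(x_{k+1})\ni0,\qquad k=0,1,\ldots.
\end{equation}

L.~V. Kantorovich \cite{Kantorovich} proved his semilocal theorem for $T=0$. N.~H. Josephy \cite{Josephy} extended it to normal cone operators, and L.~U. Uko \cite{Uko} treated maximal monotone operators. G.~N. Silva \cite{Silva} replaced the Lipschitz continuity of $F'$ by a form of the majorant condition of O.~P. Ferreira and B.~F. Svaiter \cite{FS}. His theorem bounds the error of \eqref{eq:newton} by the error of Newton's method for a scalar majorant function $f$, whose smallest root is $t_*$. The convergence is quadratic if $f'(t_*)<0$. If $f'(t_*)=0$, the theorem only guarantees that the error is halved at each step. This is the case $2bK=1$ of Kantorovich's condition and the case $\alpha=3-2\sqrt2$ of Smale's. The equation $f(t)=0$ shows that the error bound is sharp for Newton's method; compare \cite{GT}. It does not show what other methods can do with the same kind of subproblem.

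We answer this question for deterministic methods that know $f$ and the target accuracy $\eps$. They may evaluate $F$ and $F'$ for free, and they pay for each strongly monotone inclusion $v+Az+T(z)\ni0$ that they solve. Let $\Delta=-\min f$ measure the distance from the boundary case. Suppose that $H$ is infinite dimensional and that $f$ is a power series whose nonlinear coefficients are nonnegative. Then, for small $\eps$ and $\Delta$, the least number of inclusions that guarantees accuracy $\eps$ is
\[
\log_2\log_2\frac1\eps+\log_4\log_2\frac1{\max\{\eps,\Delta\}}+O(1).
\]
On the real line the same formula holds for every majorant, with $\log_5$ in place of $\log_4$. The upper bound with $\log_4$ and the lower bound with $\log_5$ hold for every space and every majorant. Thus the linear rate at the boundary can always be replaced by a doubly exponential one, but never by a quadratic one. The obstruction comes from $T$: if $T$ is known, our method has order two in terms of evaluations of $F$ and $F'$.

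Newton's method has been accelerated at singular roots under structural assumptions on the singularity; see A.~Griewank \cite{Griewank}. We make no assumption of this kind. For the complexity of equations we refer to \cite{Sikorski}. Lower bounds of order $\log\log(1/\eps)$ for strongly convex minimization were proved in \cite{ASS}, and exact minimax orders for concave scalar equations with slopes bounded away from zero in \cite{WCX}. For monotone inclusions with a Lipschitz Jacobian, R.~Jiang and T.~Yoon \cite{JY} determine the polynomial complexity of reducing the residual, up to logarithmic factors. These results concern other problem classes and count evaluations of the smooth part. We know of no earlier determination of the optimal order in the present setting.

Several ideas are borrowed. Y.~Ye \cite{Ye} combined a search on a logarithmic scale with Newton's method. R.~D.~C. Monteiro and B.~F. Svaiter \cite{MS} bracket and bisect the regularization parameter of a linearized monotone inclusion. The factor $1/4$ in our search is the factor $\frac12(1-m/M)$ of S.~Gal and W.~L. Miranker \cite{GM}, for locating the root of a function with slopes in $[m,M]$, when $M=2m$. The lower bounds use resisting oracles in the sense of \cite{NY} and the averaging argument of H.~Debrunner and P.~Flor \cite{DF}. The main new construction shows that shifting the centre of the regularization, which improves $1/4$ to $1/5$ on the line, is of no help in high dimension, and neither is any other choice of subproblem.

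Section~\ref{sec:pre} collects notation and three auxiliary facts. The main theorem is stated in Section~\ref{sec:main}. We locate the solution in Section~\ref{sec:basic}, prove the upper bounds in Section~\ref{sec:upper} and prove the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:special} treats the Lipschitz and Smale conditions, and Section~\ref{sec:final} lists what remains open.

\section{Preliminaries}\label{sec:pre}
Throughout, $H\ne\{0\}$. We write $B(x,r)$ and $B[x,r]$ for the open and closed balls, $P_W$ for the orthogonal projection onto a subspace $W$, and
\[
\Lambda(t):=\log_2\log_2(1/t).
\]
Two pairs $(z,w),(z',w')\in H\times H$ are \emph{related} if $\langle w-w',z-z'\rangle\ge0$. A set of mutually related pairs is \emph{monotone}. By Zorn's lemma, every monotone set is contained in the graph of a maximal monotone operator.

\begin{definition}
A \emph{subproblem} for $T$ is an inclusion $v+Az+T(z)\ni0$ in the unknown $z$. Here $v\in H$, and $A$ is a bounded linear operator with $\langle Au,u\rangle\ge c\|u\|^2$ for some $c>0$ and all $u\in H$.
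\end{definition}

The first fact is a standard consequence of Minty's theorem; see \cite{Uko}.

\begin{lemma}\label{le:minty}
If $T$ is maximal monotone, every subproblem has exactly one solution. This solution is a $(1/c)$-Lipschitz function of $v$.
\end{lemma}

The second is a theorem of S.~Banach \cite{Banach}. The vector-valued form follows from the scalar one by composing with linear functionals.

\begin{lemma}\label{le:banach}
The norm of a continuous symmetric $j$-linear map $Q:H^j\to H$ equals $\sup_{\|x\|\le1}\|Q(x,\ldots,x)\|$.
\end{lemma}

The third is a familiar theorem of the alternative.

\begin{lemma}\label{le:alt}
Let $\{h_i\}$ be a family of concave functions on a finite dimensional space $W$, each tending to $-\infty$ at infinity. If every finite convex combination of the $h_i$ is nonnegative somewhere, then there is $z\in W$ with $h_i(z)\ge0$ for all $i$.
\end{lemma}
\begin{proof}
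The sets $\{h_i\ge0\}$ are compact, so we may assume that the family is finite. The set of vectors $(t_i)$ such that $t_i\le h_i(z)$ for some $z$ and all $i$ is closed and convex. If it did not contain $0$, strict separation would give a nonzero vector $(\pi_i)$, necessarily nonnegative, with $\sup_z\sum\pi_ih_i(z)<0$. This contradicts the hypothesis.
\end{proof}

\section{Complexity analysis of Newton-type methods}\label{sec:main}
We work with normalized data. In the notation of \cite{Silva}, suppose that $f'(\bar t)=0$ for some $\bar t$ with $B[x_0,\bar t]$ in the domain of $F$. In the boundary case $\bar t=t_*$. A translation and a dilation give $x_0=0$ and $\bar t=1$. Multiplying $F$ and $T$ by a positive constant gives the inverse of the symmetric part of $F'(x_0)$ norm one. These operations take subproblems to subproblems.

Accordingly, fix $R>1$ and a twice continuously differentiable function $f_0:[0,R)\to\R$ such that
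\begin{itemize}
\item[{\bf h1)}] $f_0(0)=0$, $f_0'(0)=-1$ and $f_0'(1)=0$;
\item[{\bf h2)}] $f_0'$ is convex and strictly increasing.
\end{itemize}
Put $L:=f_0''(1)\ge1$ and $b_*:=-f_0(1)\in[1/2,1)$. For $0\le\Delta\le1/4$, the majorant function is
\[
f:=b+f_0,\qquad b:=b_*-\Delta\ge1/4.
\]
Its minimum is $f(1)=-\Delta$. Its smallest root $t_*\in(0,1]$ is a double root exactly when $\Delta=0$.

\begin{definition}\label{def:class}
The class $\mathcal P$ consists of the pairs $(F,T)$ such that $T$ is maximal monotone, $F$ is continuously differentiable on a neighbourhood of $B[0,1]$, and
\begin{itemize}
\item[{\bf a)}] $\langle F'(0)u,u\rangle\ge\|u\|^2$ for all $u\in H$;
\item[{\bf b)}] $\|F'(y)-F'(x)\|\le f'(\|x\|+\|y-x\|)-f'(\|x\|)$ whenever $\|x\|+\|y-x\|\le1$;
\item[{\bf c)}] the first Newton iterate from $x_0=0$ satisfies $\|x_1\|\le b$.
\end{itemize}
\end{definition}
These are the hypotheses of \cite{Silva}, except that $F'(0)$ need not be self-adjoint. By Lemma~\ref{le:exist} below, \eqref{eq:ge} has a unique solution $x_*$ in $B[0,1]$.

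\begin{definition}
A \emph{method} is a deterministic procedure that knows $H$, $f$ and $\eps$. It may evaluate $F$ and $F'$, and it may choose subproblems adaptively and receive their solutions. It has no other access to $T$. We denote by $N(\eps)$ the least $n$ for which some method, on every $(F,T)\in\mathcal P$, uses at most $n$ subproblems and returns a point within distance $\eps$ of $x_*$.
\end{definition}

Our main result is the following.

\begin{theorem}\label{th:main}
There are $C,\sigma_0>0$, depending only on $f_0$, with the following properties. Let $0<\eps\le\sigma_0$, $0\le\Delta\le\sigma_0$ and $\sigma:=\max\{\eps,\Delta\}$.
\begin{enumerate}
\item[(i)] For every $H$,
\[
\Lambda(\eps)+\frac{\Lambda(\sigma)}{\log_25}-C\ \le\ N(\eps)\ \le\ \Lambda(\eps)+\frac{\Lambda(\sigma)}2+C.
\]
The upper bound is achieved by a method that evaluates $F$ and $F'$ at no more than $\Lambda(\eps)+C$ points.
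\item[(ii)] If $\dim H=1$, then $N(\eps)\le\Lambda(\eps)+\Lambda(\sigma)/\log_25+C$.
\item[(iii)] Suppose that $f_0(t)=-t+\sum_{j\ge2}c_jt^j$ on $[0,R)$ with all $c_j\ge0$, and that $\dim H\ge6\Lambda(\eps)$. Then $N(\eps)\ge\Lambda(\eps)+\Lambda(\sigma)/2-C$.
\end{enumerate}
Each lower bound holds for a single map $F$, with $F'(0)=I$, which may be disclosed to the method.
\end{theorem}

Let $\eps_n:=\inf\{\eps:N(\eps)\le n\}$ be the smallest error that can be guaranteed with $n$ subproblems. We say that the \emph{optimal order} is $q$ if $\log(1/\eps_n)$ lies between two positive constant multiples of $q^n$ for all large $n$. If $N(\eps)=a\Lambda(\eps)+O(1)$, then $q=2^{1/a}$. This gives the next statement.

\begin{corollary}\label{co:order}
For fixed $0<\Delta\le\sigma_0$ the optimal order is $2$. For $\Delta=0$ it is $2^{\log_{10}5}$ if $\dim H=1$, and it is $\sqrt[3]4$ if $\dim H=\infty$ and $f_0$ is as in (iii). For $\Delta=0$ and any $H$ and $f_0$, there are $C_1,C_2>0$ such that, for all large $n$,
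\[
\exp\big(-C_1\,2^{n\log_{10}5}\big)\le\eps_n\le\exp\big(-C_2\,4^{n/3}\big).
\]
\end{corollary}

\begin{remark}
If $T$ is known, for instance if $T=0$, then solving a subproblem reveals nothing new and only the evaluations of $F$ and $F'$ carry information. By (i), $\Lambda(\eps)+C$ evaluations suffice even when $\Delta=0$.
\end{remark}

From now on, $C$ denotes constants that depend only on $f_0$.

\subsection{Basic results}\label{sec:basic}
In this section and the next, $(F,T)\in\mathcal P$. By {\bf h1} and {\bf h2}, for $0\le t\le1$,
\begin{equation}\label{eq:f}
1-t\le-f'(t)\le L(1-t),\qquad \tfrac12(1-t)^2\le f(t)+\Delta\le\tfrac L2(1-t)^2.
\end{equation}
The first lemma is Kantorovich's classical argument. We include it because we need the estimate at its end.

\begin{lemma}\label{le:exist}
On $B[0,1]$ the derivative $F'$ is $L$-Lipschitz, and
\begin{equation}\label{eq:coer}
\langle F'(x)u,u\rangle\ge(1-\|x\|)\|u\|^2,\qquad u\in H.
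\end{equation}
The inclusion \eqref{eq:ge} has exactly one solution $x_*$ in $B[0,1]$. Its norm $r:=\|x_*\|$ satisfies $r\le t_*$ and $\|x_*-x_1\|\le r+f(r)-b$.
\end{lemma}
\begin{proof}
Divide a segment in $B(0,1)$ into pieces short enough for {\bf b} to apply. Since $f''\le L$ on $[0,1]$, this gives the Lipschitz bound, which extends to $B[0,1]$ by continuity. Put $\phi(t):=t+f(t)$. By {\bf b}, $\|F'(x)-F'(0)\|\le\phi'(\|x\|)$, and \eqref{eq:coer} follows from {\bf a} and \eqref{eq:f}. The open segment between two distinct points of $B[0,1]$ lies in $B(0,1)$. Hence $F$ is strictly monotone on $B[0,1]$, and there is at most one solution there.

The solutions are the fixed points of $\Phi(x):=(F'(0)+T)^{-1}(F'(0)x-F(x))$, and $\Phi(0)=x_1$. By Lemma~\ref{le:minty} and integration along a segment,
\[
\|\Phi(y)-\Phi(x)\|\le\phi(t')-\phi(t)\quad\text{whenever } \|x\|\le t,\ \ \|y-x\|\le t'-t,\ \ t'\le1.
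\]
By {\bf c} and induction, $\|\Phi^{k+1}(0)-\Phi^k(0)\|\le\phi^{k+1}(0)-\phi^k(0)$. Since $\phi^k(0)$ increases to $t_*$, the iterates converge to a fixed point $x_*\in B[0,t_*]$. The last assertion is the displayed inequality for $x=0$, $y=x_*$, $t=0$ and $t'=r$.
\end{proof}

If $x_1=0$, then $x_*=0$ and there is nothing to compute. We therefore assume $x_1\neq0$ and put
\[
e:=x_1/\|x_1\|,\qquad \delta:=1-\|x_*\|,\qquad d:=\|x_*-e\|,\qquad \kappa:=8L^{3/2}.
\]
By \eqref{eq:coer}, the problem can be nearly singular only if $\delta$ is small. The next lemma shows that $x_*$ is then close to the known point $e$.

\begin{lemma}\label{le:loc}
We have $\Delta/L\le\delta\le d\le3\sqrt L\,\delta$.
\end{lemma}
\begin{proof}
The first inequality follows from $0\le f(r)\le L\delta^2/2-\Delta$ and $\delta\le1$. The second is the triangle inequality. For the third, Lemma~\ref{le:exist} gives
\[
r-\|x_1\|\le\|x_*-x_1\|\le r-b+L\delta^2/2.
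\]
Hence $\|x_1-be\|=b-\|x_1\|\le L\delta^2/2$, and $X:=\|x_*-be\|\le r-b+L\delta^2$. Since $0\le X+r-b\le2r$,
\[
2b\,(r-\langle x_*,e\rangle)=X^2-(r-b)^2\le2rL\delta^2.
\]
As $b\ge1/4$, we obtain $d^2=\delta^2+2(r-\langle x_*,e\rangle)\le(1+8L)\delta^2\le9L\delta^2$.
\end{proof}

For $y\in B[0,1]$ and $\lambda\ge0$ with $\lambda+1-\|y\|>0$, let $z(y,\lambda)$ be the solution of the subproblem
\[
F(y)+(F'(y)+\lambda I)(z-y)+T(z)\ni0.
\]
This point need not lie in $B[0,1]$.

\begin{lemma}\label{le:step}
Let $z=z(y,\lambda)$, $u=y-x_*$, $p=z-x_*$ and $w=z-y$. Then
\begin{align}
(\lambda+1-\|y\|)\|p\|&\le(\lambda+L\|u\|/2)\|u\|,\label{eq:s1}\\
\delta\|p\|&\le(2\lambda+L\|u\|)\|w\|.\label{eq:s2}
\end{align}
If $\delta>0$ and $2\lambda\delta\ge L^2\|u\|^2$, then also
\begin{equation}\label{eq:s3}
(\lambda+\delta/2)\|p\|^2\le\lambda\|u\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Put $J=F'(y)$ and $G=\int_0^1F'(x_*+\tau u)\,d\tau$. By Lemma~\ref{le:exist},
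\begin{equation}\label{eq:G}
F(y)-F(x_*)=Gu,\qquad \|J-G\|\le\tfrac L2\|u\|,\qquad \langle Gh,h\rangle\ge\tfrac\delta2\|h\|^2\quad(h\in H).
\end{equation}
The monotonicity of $T$ gives $\langle Gu+Jw+\lambda w,p\rangle\le0$. Substituting $w=p-u$ and using \eqref{eq:coer} gives \eqref{eq:s1}. Substituting $u=p-w$ instead gives
\[
\delta\|p\|^2+2\lambda\langle w,p\rangle\le L\|u\|\|w\|\|p\|,
\]
which implies \eqref{eq:s2}. Finally, $2\langle w,p\rangle=\|w\|^2+\|p\|^2-\|u\|^2$. Under the additional hypothesis, the right side of the last display is at most $\frac\delta2\|p\|^2+\lambda\|w\|^2$. This proves \eqref{eq:s3}.
\end{proof}

One subproblem at $e$ now gives a two-sided estimate of $d$.

\begin{lemma}\label{le:test}
Let $\lambda>0$ and $s=\|z(e,\lambda)-e\|$. Then
\[
\kappa^{-1}\min\{s,\sqrt{\lambda s}\}\le d\le\kappa\max\{s,\sqrt{\lambda s}\}.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{le:step} with $y=e$. By \eqref{eq:s1}, $s\le d+\|p\|\le2d+Ld^2/(2\lambda)$. Thus $s\le4d$ or $\lambda s\le Ld^2$, which gives the left inequality. If $d>0$, then \eqref{eq:s2} and Lemma~\ref{le:loc} give
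\[
d\le s+\|p\|\le(1+3L^{3/2})s+6\sqrt L\,\lambda s/d.
\]
Thus $d\le\kappa s$ or $d^2\le12\sqrt L\,\lambda s$, which gives the right inequality.
\end{proof}

\subsection{Convergence analysis}\label{sec:upper}
The method first finds $d$ up to the factor $M:=2\kappa^3$, and then applies the following lemma.

\begin{lemma}\label{le:finish}
Suppose that a number $\beta>0$ with $\beta/M\le d\le\beta$ is known. Then $\Lambda(\eps)+C$ subproblems of the form $z(y,\lambda)$ give a point within distance $\eps$ of $x_*$.
\end{lemma}
\begin{proof}
By Lemma~\ref{le:loc}, $\delta\ge\delta_0:=\beta/(\kappa M)$. Put $\lambda=L^2\beta^2/(2\delta_0)$. Starting from $y=e$, repeatedly replace $y$ by the projection of $z(y,\lambda)$ onto $B[0,1]$. The projection does not increase the distance to $x_*$. By \eqref{eq:s3} and induction, $\|y-x_*\|\le\beta$ throughout, and each step divides $\|y-x_*\|^2$ by at least $1+(\kappa LM)^{-2}$. After at most $C$ steps, $\|y-x_*\|\le\delta_0/(2L)$.

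Now continue with Newton steps $y\mapsto z(y,0)$. While $Q:=L\|y-x_*\|/\delta\le1/2$, we have $1-\|y\|\ge\delta/2$, and \eqref{eq:s1} shows that the next value of $Q$ is at most $Q^2$. After $k$ Newton steps the error is therefore at most $2^{-2^k}$. Take $k=\lceil\Lambda(\eps)\rceil$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}(i)]
The first subproblem gives $x_1$ and $e$. Put $D:=\max\{d,\eps/M\}$. We maintain an interval $[\alpha,\beta]$ that contains $D$ and has $\alpha\ge\eps/M$. By Lemma~\ref{le:loc}, we may start with $\alpha=\max\{\Delta/L,\eps/M\}$ and $\beta=2$.

Given $[\alpha,\beta]$, put $\lambda=\sqrt{\alpha\beta}$ and compute $s=\|z(e,\lambda)-e\|$. Let $\hat s$ be the point of $[\alpha,\beta]$ nearest to $s$. Then
\begin{equation}\label{eq:bracket}
\kappa^{-1}\min\{\hat s,\sqrt{\lambda\hat s}\}\le D\le\kappa\max\{\hat s,\sqrt{\lambda\hat s}\}.
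\end{equation}
Indeed, the left inequality follows from Lemma~\ref{le:test} if $\hat s\le s$, and from $\hat s=\alpha\le D$ otherwise. The right one follows from Lemma~\ref{le:test} and $\eps/M\le\hat s$ if $\hat s\ge s$, and from $\hat s=\beta\ge D$ otherwise.

Replace $[\alpha,\beta]$ by its intersection with the interval \eqref{eq:bracket}. The new ratio of the endpoints is at most $\kappa^2(\beta/\alpha)^{1/4}$. After $k$ such steps,
\[
\log_2(\beta/\alpha)\le4^{-k}\log_2(2M/\sigma)+\tfrac83\log_2\kappa.
\]
Hence $\beta\le M\alpha$ after at most $\Lambda(\sigma)/2+C$ steps. If now $\alpha=\eps/M$, then $d\le\eps$ and we return $e$. Otherwise $D=d$, and Lemma~\ref{le:finish} applies. The search uses $F$ and $F'$ only at $e$, which gives the bound on the number of evaluation points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
We may take $H=\R$ and $e=1$, so that $d=1-x_*$. Only the search step changes. Given $[\alpha,\beta]$, put $\rho=(\beta/\alpha)^{1/5}$, $\tau=\rho\alpha$ and $\lambda=\rho^3\alpha$. With $J=F'(1)\ge0$, solve
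\[
F(1)+J(z-1)+\lambda(z-1+\tau)+T(z)\ni0.
\]
Put $s=1-z$ and $\omega=\lambda(s-\tau)$. Then $-F(1)+Js+\omega\in T(z)$.

Suppose that $s\le\tau$. If $d>\tau$, then $x_*<z$, and monotonicity gives $F(1)-F(x_*)\le J\tau$. By \eqref{eq:G}, $Gd\le(G+Ld/2)\tau$, so $\delta(d-\tau)\le Ld\tau$. Lemma~\ref{le:loc} then gives $d\le\kappa\tau$. Whether or not $d>\tau$, we conclude that $D\in[\alpha,\kappa\tau]$.

Suppose that $s>\tau$. Then $z=z(1,\omega/s)$, and Lemma~\ref{le:test} gives
\[
\kappa^{-1}\min\{s,\sqrt\omega\}\le d\le\kappa\max\{s,\sqrt\omega\}.
\]
There are three cases.
\begin{itemize}
\item If $s\le2\tau$ and $\sqrt\omega\le\tau$, then $D\in[\alpha,2\kappa\tau]$.
\item If $s\le2\tau$ and $\sqrt\omega>\tau$, then $\sqrt\omega\le\sqrt{\lambda\tau}=\rho\tau$, so $D\in[\tau/\kappa,2\kappa\rho\tau]$.
\item If $s>2\tau$, then $\lambda s/2\le\omega\le\lambda s$. So \eqref{eq:bracket} holds with $\hat s=\min\{s,\beta\}\in[\lambda/\rho^2,\lambda\rho^2]$ and with $(2\kappa)^{-1}$ in place of $\kappa^{-1}$.
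\end{itemize}
In all cases the new ratio is at most $2\kappa^2(\beta/\alpha)^{1/5}$. Since $(2\kappa^2)^{5/4}\le\kappa^3$, we reach $\beta\le M\alpha$ in at most $\Lambda(\sigma)/\log_25+C$ steps. We finish as before.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}
Both lower bounds follow one scheme. Fix a unit vector $e$ and a map $F$ that satisfies {\bf b} and
\begin{equation}\label{eq:axis}
F'(0)=I,\qquad F(ue)=-f(u)e\quad(0\le u\le1).
\end{equation}
We answer the subproblems of a given method while building a finite monotone set $S$, which initially is $\{(be,0)\}$. When we answer the subproblem $(v,A)$ with $z$, we add the pair $(z,-v-Az)$ to $S$. If the method stops early, we append arbitrary subproblems.

Suppose that after $n$ answers there are $x,x'\in B[0,1]$ with $\|x-x'\|>2\eps$ such that each of $(x,-F(x))$ and $(x',-F(x'))$ is related to all of $S$. Add either pair to $S$ and extend the result to a maximal monotone operator. Both problems obtained in this way belong to $\mathcal P$, since $x_1=be$. By Lemma~\ref{le:minty}, both give exactly our answers. Their solutions are $x$ and $x'$, so $N(\eps)>n$.

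The candidates for the solution will be indexed by a parameter $s$ in an interval $\mathcal I$ that shrinks with each answer. Each construction supplies a number $s_0\in(0,1/2]$ and sequences $2=\rho_0<\rho_1<\cdots$ and $1=r_0>r_1>\cdots$. They depend only on $f_0$, tend to $\infty$ and $0$ respectively, and satisfy
\[
\log_2\rho_j\le C\nu^j,\qquad \log_2(1/r_j)\le C2^j,
\]
with $\nu=5$ or $\nu=4$. Require $\sigma_0\le(s_0/3)^4$. Let $N_1$ and $N_2$ be the largest integers with $\rho_{N_1}\le\sigma^{-1/4}$ and $r_{N_2}\ge\sqrt\eps$. We start from
\begin{equation}\label{eq:start}
\mathcal I=[s_0/\rho_{N_1},s_0]\subset[3\sqrt\sigma,s_0].
\end{equation}
In the \emph{first phase}, each of $N_1$ answers lowers the ratio of the endpoints of $\mathcal I$ from $\rho_j$ to $\rho_{j-1}$. This ends with an interval $[\alpha,2\alpha]$. In the \emph{second phase}, each of $N_2$ answers lowers the length from $r_j\alpha$ to $r_{j+1}\alpha$. The final length is at least $3\eps$, and the two endpoints will give $x$ and $x'$. Consequently
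\begin{equation}\label{eq:count}
N(\eps)>N_1+N_2\ge\frac{\Lambda(\sigma)}{\log_2\nu}+\Lambda(\eps)-C.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}(i)]
Let $F(x)=x-\phi(\max\{\langle x,e\rangle,0\})e$, where $\phi(t)=t+f(t)$. This map satisfies \eqref{eq:axis}. It satisfies {\bf b} because $\phi'(0)=0$ and $\phi'$ is convex and increasing. The rest of the proof uses only \eqref{eq:axis}.

All answers and candidates will lie on $\R e$. Whether two pairs are related then depends only on their components along $e$. Represent the pair $((1-s)e,w)$ by the point $(s,t)$ of the plane, where $t=\langle w,e\rangle+\Delta$. In these coordinates:
\begin{itemize}
\item two points are related if $(s-s')(t-t')\le0$;
\item the possible answers to a subproblem form the graph of an increasing affine function $l$;
\item the candidates are the points $(s,g(s))$, where $g(s):=f(1-s)+\Delta$ is increasing and $s^2/2\le g(s)\le Ls^2/2$.
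\end{itemize}
We maintain the property that every point of the rectangle $Q(\mathcal I):=\mathcal I\times g(\mathcal I)$ is related to all of $S$. With $s_0=1-b_*$ this holds initially, since on $Q(\mathcal I)$ we have $s\le1-b$ and $t\ge\Delta$.

Suppose that the graph of $l$ misses $Q(\mathcal I')$ for some interval $\mathcal I'\subset\mathcal I$. The set $S$ together with the upper left and lower right corners of $Q(\mathcal I')$ is monotone. Extend it to a maximal monotone graph and apply Lemma~\ref{le:minty} in $\R$. This gives a point on the graph of $l$ that is related to $S$ and to both corners. A point outside the rectangle that is related to both corners is related to the whole rectangle. So we may answer with this point and pass to $\mathcal I'$. It remains to find $\mathcal I'$.

\emph{First phase.} Let $\rho_j=9L\rho_{j-1}^5$. Suppose that $\mathcal I=[\alpha,\beta]$ with $\beta=9L\rho^5\alpha$, and consider the subintervals
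\[
[\alpha,\rho\alpha],\qquad[2\rho\alpha,2\rho^2\alpha],\qquad[\beta/\rho,\beta].
\]
If the graph of $l$ meets the first two rectangles, then $l(\rho\alpha)\ge0$ and $l(2\rho\alpha)\le2L\rho^4\alpha^2$. The slope of $l$ is then at most $2L\rho^3\alpha$, and
\[
l(\beta)\le4L\rho^3\alpha\beta<\beta^2/(2\rho^2)\le g(\beta/\rho).
\]
So the graph misses the third rectangle.

\emph{Second phase.} On $[\alpha,2\alpha]$ we have $g'\le2L\alpha$ and $g''\ge m:=f''(1/2)>0$. Let $\mathcal I$ have length $r\alpha$, and put $r'=mr^2/(256L)$; this recursion defines $(r_j)$. Consider the three subintervals of length $r'\alpha$ at the left end, the centre and the right end of $\mathcal I$. Suppose that the graph of $l$ meets all three rectangles. Then there are $s_1<s_2<s_3$, with gaps at least $r\alpha/4$, such that $|l(s_i)-g(s_i)|\le2Lr'\alpha^2$. The chord of $g$ over $[s_1,s_3]$ therefore exceeds $g(s_2)$ by at most $4Lr'\alpha^2=mr^2\alpha^2/64$. By strong convexity it exceeds $g(s_2)$ by at least $\frac m2(s_2-s_1)(s_3-s_2)\ge mr^2\alpha^2/32$. This is a contradiction.

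Thus \eqref{eq:count} holds with $\nu=5$.
\end{proof}

We turn to (iii), and assume its hypotheses for the rest of this section. By (ii), the answers can no longer be confined to a line. We use a map whose derivative at $e$ vanishes in all directions, and we tilt the candidates into a new direction after each subproblem.

For $x=ue+y$ with $y\perp e$, put $\zeta=u+i\|y\|$ and
\[
x^j:=\operatorname{Re}(\zeta^j)\,e+\operatorname{Im}(\zeta^j)\,y/\|y\|,
\]
where the second term is $0$ if $y=0$. The binomial formula shows that $x\mapsto x^j$ is a continuous homogeneous polynomial of degree $j$, and $\|x^j\|=\|x\|^j$. Define
\begin{equation}\label{eq:hard}
F(x):=x-be-\sum_{j\ge2}c_jx^j,\qquad x\in B(0,R).
\end{equation}
By Lemma~\ref{le:banach}, $\|F^{(j)}(0)\|=j!\,c_j$ for $j\ge2$, and $\|F''(x)\|\le f''(\|x\|)$. Integration along segments gives {\bf b}, and \eqref{eq:axis} is clear.

For $y\perp e$ with $\|y\|=1/2$ and small $s>0$, the candidates are
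\[
x(s,y):=(1-s)e-sy\in B[0,1],\qquad w(s,y):=-F(x(s,y))=(a(s)-\Delta)e+s\mu(s)y.
\]
Here the real analytic functions $a$ and $\mu$ are defined by
\[
a(s)+\tfrac i2s\mu(s)=f\big(1-s(1+\tfrac i2)\big)+\Delta=\tfrac L2\big(\tfrac34+i\big)s^2+O(s^3).
\]
They depend only on $f_0$. Put $g(s):=a(s)+s\mu(s)/4=\frac58Ls^2+O(s^3)$. Then
\begin{equation}\label{eq:pair}
\langle w(s,y)-w(s',y),\,x(s,y)-x(s',y)\rangle=-(s-s')(g(s)-g(s')).
\end{equation}
Choose $s_0\le(1-b_*)/5$ so small that, on $(0,s_0]$,
\begin{equation}\label{eq:est}
a\ge Ls^2/4,\qquad Ls/2\le\mu\le2Ls,\qquad\mu'\ge L/2,\qquad0\le g'\le2Ls.
\end{equation}

Positive numbers $\theta_0,\ldots,\theta_n$, with $n=N_1+N_2$ and $\sum\theta_j^2=1/4$, will be fixed in advance. Put $\eta_k:=\sum_{j>k}\theta_j^2$. After $k$ answers we will have a subspace $V_k$ of dimension at most $2k+2$. It contains orthonormal vectors $e,e_0,\ldots,e_k$, and $S\subset V_k\times V_k$. Put
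\[
Y_k:=\Big\{\sum_{j\le k}\theta_je_j+y'\ :\ y'\perp V_k,\ \|y'\|^2=\eta_k\Big\}.
\]
We maintain the following property:
\begin{equation}\label{eq:inv}
(x(s,y),w(s,y))\text{ is related to all of }S,\text{ for every }s\in\mathcal I\text{ and }y\in Y_k.
\end{equation}
For $k=0$, take any unit vector $e_0\perp e$ and $V_0=\operatorname{span}\{e,e_0\}$. By \eqref{eq:start} and \eqref{eq:est}, $a-\Delta\ge Ls^2/8$ and $1-b-s\ge4s$ on $\mathcal I$. Hence
\[
\langle w(s,y),x(s,y)-be\rangle=(a-\Delta)(1-b-s)-s^2\mu/4\ge0,
\]
so \eqref{eq:inv} holds initially.

Let $(v,A)$ be the next subproblem, and suppose that $\dim H\ge4k+6$. Choose a unit vector
\[
e_{k+1}\perp V_k+AV_k+\R v,\qquad\text{and put}\qquad\lambda:=\langle Ae_{k+1},e_{k+1}\rangle>0.
\]
The next lemma shows that this one number is all that we need to know about the subproblem.

\begin{lemma}\label{le:key}
Assume \eqref{eq:inv}, and write $\theta=\theta_{k+1}$ and $\eta=\eta_{k+1}$. Let $\mathcal I'\subset\mathcal I$ be an interval such that
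\begin{equation}\label{eq:key}
\frac{\theta^2}{4\lambda}\big(\E[s(\lambda-\mu)]\big)^2\ \ge\ \E[sg]-\E[s]\,\E[g]+\eta\,\E[s]\,\E[s\mu]
\end{equation}
for every finitely supported probability distribution of $s$ on $\mathcal I'$. Then there are an answer and a subspace $V_{k+1}$ for which $S$ remains monotone and \eqref{eq:inv} holds with $k+1$ and $\mathcal I'$.
\end{lemma}
\begin{proof}
Let $W=V_k+\R e_{k+1}$, and put $\omega(z)=-P_W(v+Az)$ for $z\in W$. Fix $y'\perp W$ with $\|y'\|^2=\eta$. Put
\[
y=\sum_{j\le k+1}\theta_je_j+y'\in Y_k,\qquad\Gamma=\{(x(s,y),w(s,y)):s\in\mathcal I'\}.
\]
We apply Lemma~\ref{le:alt} to the functions $z\mapsto\langle\omega(z)-w',z-z'\rangle$ on $W$, where $(z',w')\in S\cup\Gamma$. They are concave and tend to $-\infty$ at infinity.

Take finitely many pairs $(z_i,w_i)\in S\cup\Gamma$, with weights $\pi_i\ge0$ of sum one and with mean $(\bar z,\bar w)$. Then
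\begin{equation}\label{eq:avg}
\sum_i\pi_i\langle\omega(z)-w_i,z-z_i\rangle=\langle\omega(z)-\bar w,z-\bar z\rangle+\tfrac12\sum_{i,j}\pi_i\pi_j\langle w_i-w_j,z_i-z_j\rangle.
\end{equation}
Let $m$ be the total weight on $\Gamma$, and let $\E$ denote the mean over the normalized weights on $\Gamma$. If $m=0$, use any distribution. In the double sum, the terms that involve a pair from $S$ are nonnegative. By \eqref{eq:pair}, the last term of \eqref{eq:avg} is therefore at least $-m^2(\E[sg]-\E[s]\E[g])$.

Since $S\subset V_k\times V_k$, there are $z^0,w^0\in V_k$ with
\[
\bar z=z^0-m\E[s](\theta e_{k+1}+y'),\qquad\bar w=w^0+m\E[s\mu](\theta e_{k+1}+y').
\]
For $\xi\in\R$, take $z=z^0+(\xi-m\theta\E[s])e_{k+1}$. Then $z-\bar z=\xi e_{k+1}+m\E[s]y'$. The choice of $e_{k+1}$ gives $\langle\omega(z),e_{k+1}\rangle=-\lambda(\xi-m\theta\E[s])$. Hence
\[
\langle\omega(z)-\bar w,z-\bar z\rangle=-\lambda\xi^2+\xi m\theta\,\E[s(\lambda-\mu)]-m^2\eta\,\E[s]\,\E[s\mu].
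\]
Maximizing in $\xi$ and using \eqref{eq:key}, we find that \eqref{eq:avg} is nonnegative for some $z\in W$. Lemma~\ref{le:alt} now gives $z\in W$ such that $(z,\omega(z))$ is related to all of $S\cup\Gamma$.

Answer with $z$, and put $w=-v-Az$ and $V_{k+1}=W+\R w$. Since $w-\omega(z)\perp W$, the pair $(z,w)$ is related to all of $S$. For $\tilde y\in Y_{k+1}$, the component of $\tilde y$ in $W^\perp$ is orthogonal to $w$ and has squared norm $\eta$. Therefore, for $s\in\mathcal I'$,
\[
\langle w-w(s,\tilde y),z-x(s,\tilde y)\rangle=\langle\omega(z)-w(s,y),z-x(s,y)\rangle\ge0.
\]
The earlier pairs of $S$ remain related to the candidates because $Y_{k+1}\subset Y_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(iii)]
Define
\[
\rho_j=2^{4j+18}\rho_{j-1}^4,\qquad r_{j+1}=2^{-8}r_j^2.
\]
Then $4^j\le\log_2\rho_j\le9\cdot4^j$ and $r_j=2^{-8(2^j-1)}$. In particular $N_1\le\Lambda(\sigma)/2-1$ and $N_2\le\Lambda(\eps)$. So $\dim H\ge4n+2$, which suffices for all $n$ steps.

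Use $\theta=2^{-j-1}$ in the step from $\rho_j$ to $\rho_{j-1}$, and $\theta=r_j/4$ in the step from $r_j$ to $r_{j+1}$. The squares of these numbers sum to at most $1/12+1/8<1/4$, and $\theta_0$ makes up the difference. We must choose $\mathcal I'$ so that \eqref{eq:key} holds.

\emph{First phase.} Here $\mathcal I=[\alpha,\beta]$ with $\sqrt{\beta/\alpha}=128\rho^2/\theta^2$, where $\rho$ is the next ratio. By \eqref{eq:est}, $0\le g\le Ls^2$. Also $\eta\le1/4$ and $\E[s]\E[s^2]\le\E[s^3]$. So the right side of \eqref{eq:key} is at most $2L\E[s^3]$.

If $\lambda\ge L\sqrt{\alpha\beta}=128L\rho^2\alpha/\theta^2$, take $\mathcal I'=[\alpha,\rho\alpha]$. On this interval $\mu\le\lambda/2$, so the left side of \eqref{eq:key} is at least
\[
\frac{\theta^2\lambda}{16}(\E[s])^2\ge8L\rho^2\alpha^2\,\E[s]\ge8L\E[s^3].
\]
If $\lambda<L\sqrt{\alpha\beta}=L\theta^2\beta/(128\rho^2)$, take $\mathcal I'=[\beta/\rho,\beta]$. On this interval $\mu-\lambda\ge Ls/4$, so the left side is at least
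\[
\frac{\theta^2L^2}{64\lambda}(\E[s^2])^2\ge\frac{2L\rho^2}{\beta}(\E[s^2])^2\ge2L\beta\,\E[s^2]\ge2L\E[s^3].
\]

\emph{Second phase.} Here $\mathcal I\subset[\alpha,2\alpha]$ has length $r\alpha$, and $\mathcal I'$ must have length $r'\alpha$ with $r'=2^{-8}r^2$. We have $\theta=r/4$ and $\eta\le r'^2/8$. The covariance $\E[sg]-\E[s]\E[g]$ is half the mean of $(s-s')(g(s)-g(s'))$ over independent copies $s,s'$. By \eqref{eq:est}, the right side of \eqref{eq:key} is thus at most
\[
2Lr'^2\alpha^3+16L\eta\alpha^3\le4Lr'^2\alpha^3=2^{-14}Lr^4\alpha^3.
\]
Let $\bar\mu\le4L\alpha$ be the value of $\mu$ at the midpoint of $\mathcal I$, and put $h=Lr\alpha/8$. If $\lambda\ge\bar\mu$, place $\mathcal I'$ at the left end of $\mathcal I$, where $0<\mu\le\bar\mu-h$. If $\lambda<\bar\mu$, place it at the right end, where $\mu\ge\bar\mu+h$. In both cases $\lambda-\mu$ has constant sign on $\mathcal I'$, and $(\lambda-\mu)^2/\lambda\ge h^2/\bar\mu$ there. In the first case this uses that $(t-\mu)^2/t$ increases for $t\ge\mu$. So the left side of \eqref{eq:key} is at least
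\[
\frac{\theta^2}4\,\alpha^2\,\frac{h^2}{4L\alpha}=2^{-14}Lr^4\alpha^3.
\]

After $n$ answers, $\eta_n=0$ and $Y_n$ consists of one vector $y$. The two endpoints of $\mathcal I$ give candidates $x(s,y)$ at distance at least $3\eps$ from each other. Thus \eqref{eq:count} holds with $\nu=4$.
\end{proof}

\section{Some special cases}\label{sec:special}
We now return to unnormalized data. In both cases below $T$ is maximal monotone, the symmetric part $\widehat{F'(x_0)}$ of $F'(x_0)$ is positive and invertible, and $\|x_1-x_0\|\le b$.

\subsection{Under a Lipschitz-type condition}
\begin{theorem}\label{th:lip}
Consider all such problems for which $F$ is continuously differentiable near $B[x_0,1/K]$ and
\[
\|\widehat{F'(x_0)}^{-1}\|\,\|F'(x)-F'(y)\|\le K\|x-y\|,\qquad x,y\in B[x_0,1/K].
\]
Let $\eps>0$ and $1-2bK\ge0$ be smaller than a suitable absolute constant. If $\dim H\ge6\Lambda(\eps)$, the least number of subproblems with which a method can guarantee an error of at most $\eps/K$ is
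\[
\Lambda(\eps)+\tfrac12\Lambda\big(\max\{\eps,1-2bK\}\big)+O(1),
\]
with an absolute implied constant. If $\dim H=1$, the same holds with $1/\log_25$ in place of $1/2$.
\end{theorem}
\begin{proof}
After normalization, $f_0(t)=t^2/2-t$, $L=1$ and $\Delta=(1-2bK)/2$. By Lemma~\ref{le:exist}, condition {\bf b} is equivalent to the Lipschitz condition. Apply Theorem~\ref{th:main}.
\end{proof}

\begin{remark}
For the normalized equation $f(t)=0$, Newton's iterates satisfy $1-t_k\ge2^{-k}$, while $1-t_*=\sqrt{1-2bK}$. So Newton's method can need $\log_2\big(1/(\eps+\sqrt{1-2bK})\big)$ steps. The optimal method pays only a double logarithm for being near the boundary, and this cost cannot be avoided.
\end{remark}

\subsection{Under a Smale-type condition}
We use the form of Smale's condition \cite{Smale} that is unchanged when $F$ and $T$ are multiplied by a positive constant.

\begin{theorem}\label{th:smale}
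Consider all such problems for which $F$ is analytic on $B(x_0,1/\gamma)$ and
\[
\|\widehat{F'(x_0)}^{-1}\|\,\|F^{(j)}(x_0)\|\le j!\,\gamma^{j-1},\qquad j\ge2.
\]
The conclusions of Theorem~\ref{th:lip} hold for this class, with $3-2\sqrt2-b\gamma$ in place of $1-2bK$ and $\eps/\gamma$ in place of $\eps/K$. The solution sought is the one in $B[x_0,(1-1/\sqrt2)/\gamma]$.
\end{theorem}
\begin{proof}
The majorant is $b-t+\gamma t^2/(1-\gamma t)$. Its minimum is attained at $\bar t=\gamma_0/\gamma$, where $\gamma_0=1-1/\sqrt2$. After normalization, $c_j=\gamma_0^{j-1}$ and $\Delta=(3-2\sqrt2-b\gamma)/\gamma_0$. Termwise differentiation gives $\|F''(x)\|\le f''(\|x\|)$, so the class is contained in $\mathcal P$ and the upper bounds apply. The map \eqref{eq:hard} is analytic, satisfies the stated bounds with equality, and satisfies \eqref{eq:axis}. It can therefore be used in both lower bounds. Constant factors in $\eps$ and $\Delta$ change $\Lambda$ by $O(1)$.
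\end{proof}

\section{Final remarks}\label{sec:final}
For deterministic methods based on linearized inclusions, we have found the best guarantee available near the boundary of Kantorovich's condition in two settings: on the line for every majorant, and in high dimension for power series majorants with nonnegative nonlinear coefficients. The bounds concern the worst case over a class of problems, not the asymptotic rate on a single problem.

In a fixed dimension greater than one, and for other majorants in infinite dimension, we know only that the coefficient of $\Lambda(\sigma)$ lies between $1/\log_25$ and $1/2$. Our lower bounds also do not cover randomized methods, or the subclass in which $T$ is required to be a normal cone operator. It would be interesting to know the optimal order in each of these cases.

\end{document}
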